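# On eigenvectors and stabilizability of nonlinear systems with conic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stabilizability of a convex process can be tested on the eigenvectors of its dual. We prove such a test for nonlinear systems whose linearization need not be stabilizable. The systems are smooth and control-affine, satisfy the Lie algebra rank condition at an equilibrium, and may carry a conic constraint that the input can satisfy strictly. Exponential decay is measured in the homogeneous gauge attached to the system. We show that such a system is locally exponentially stabilizable if and only if no *one-sided* real eigenvector has a nonnegative eigenvalue. In that case a continuous time-periodic state feedback suffices, and the one-sided eigenvectors determine the optimal decay rate. In particular, without constraints the Hautus rank condition at the nonnegative *real* numbers is sufficient.

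## 1. Introduction

Controllability and stabilizability of a strict convex process are governed by the eigenvectors of its dual [1, 17]. Eising and Camlibel located such eigenvectors in cones that contain lines [10], and deduced Hautus-type tests for nonstrict processes [11]. The stabilizability tests have two parts. The dual must have no unstable real eigenvalue, and all modes that the input does not reach must be stable. When the process is the linearization of a nonlinear system, an uncontrollable mode with positive real part excludes continuously differentiable feedback [4]. It need not exclude continuous feedback, because the nonlinear terms may act on that mode.

Our main result, Theorem 3.7, is an eigenvector test for the nonlinear system itself. It applies to smooth control-affine systems in continuous time, under the Lie algebra rank condition and a constraint qualification. The state splits into levels, where level $j$ responds at order $j$ in the amplitude of the input. The levels define a homogeneous gauge, in which we measure exponential decay as in [16]. Roughly, a real left eigenvector of level $j$ is one-sided if the terms of order $j$ cannot push its mode in both directions. We prove that the following are equivalent:

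- exponential stabilizability by open-loop inputs;
- exponential stabilizability by continuous time-periodic state feedback;
- absence of one-sided eigenvectors with eigenvalue $\lambda\geq0$.

The infimum of the achievable rates is then the largest ratio $\lambda/j$ over the one-sided eigenvectors.

Thus nonreal eigenvalues are never an obstruction, however unstable they are. An unconstrained system of our class with linearization $(A,B)$ is stabilizable as soon as
$$\operatorname{rank}\begin{bmatrix}A-\lambda I& B\end{bmatrix}=n\quad\text{for all real }\lambda\geq0. \tag{1.1}$$
No weaker condition on the linearization has this consequence (Theorem 4.1). Without constraints, we also show that odd levels need not be checked and that level two reduces to a frequency inequality. We give no finite algorithm for higher even levels. The necessity in Theorem 3.7 concerns exponential decay in the gauge, not mere convergence.

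Continuous stabilizing feedbacks were known for driftless systems [6, 16] and under small-time controllability hypotheses [7, 15]. The closest construction we know is that of Coron and Rivas [8], for a class of systems in which quadratic terms drive the uncontrollable modes. Rotation of such modes is exploited in [5], and accessibility in the presence of an uncontrollable mode is studied in [14]. For asymptotically controllable homogeneous systems, [12] gives feedbacks that may be discontinuous. We do not assume local controllability, and the nonlinear terms may act at any order.

The proof uses three known ideas. These are graded approximation [2, 9], the splitting of a cone along its lineality space as in [10], and the extraction of an eigenvector from the leading asymptotics of a linear map [3, 19].

Section 2 introduces the systems and their principal parts. Section 3 proves the test, and Section 4 explains how to check it.

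## 2. Preliminaries

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. For a convex cone $\mathcal K$, let $\operatorname{lin}(\mathcal K)=\mathcal K\cap-\mathcal K$. The cone is *pointed* if this subspace is zero.

A *convex process* is a set-valued map $H$ whose graph is a convex cone. It is *closed* if its graph is closed, and *strict* if all its values are nonempty. A vector $p\neq0$ is an *eigenvector* with *eigenvalue* $\lambda\in\mathbb R$ if $\lambda p\in H(p)$. The *dual* is the closed convex process given by
$$q\in H^-(p)\iff\langle q,x\rangle\geq\langle p,y\rangle\ \text{ whenever }y\in H(x).$$
By separation, $\lambda$ is an eigenvalue of $H^-$ if and only if $H-\lambda I$ is not onto. If $H$ is strict, then $H^-(0)=\{0\}$, and the set of eigenvalues of $H^-$ is closed and bounded above [10, Lem. 3.1].

**Proposition 2.1** ([13, Thm. 3.2]). *Let $G$ be a closed convex process and $\mathcal K\neq\{0\}$ a closed convex pointed cone. If $G(0)\cap\mathcal K=\{0\}$ and $G(x)\cap\mathcal K\neq\varnothing$ for all $x\in\mathcal K$, then $\mathcal K$ contains an eigenvector of $G$ with a nonnegative eigenvalue.*

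We consider the system
$$\Sigma:\qquad \dot x=f(x,u)=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad h(x,u)\in\mathcal Y,$$
near the origin of $\mathbb R^n$, $n\geq1$. Here $f$ and $h$ are $C^\infty$ and vanish at $(0,0)$, and $\mathcal Y$ is a closed convex cone. The system is *unconstrained* if $\mathcal Y$ is the whole space. Inputs are measurable and locally bounded. A trajectory is *feasible* if it satisfies the constraint almost everywhere.

Let $Ax+Bu$ and $Cx+Du$ be the linear parts of $f$ and $h$. We assume:

- **(A1)** The Lie algebra generated by $f_0,\dots,f_m$ spans $\mathbb R^n$ at the origin.
- **(A2)** There is a vector $u^\circ$ with $Du^\circ\in\operatorname{int}\mathcal Y$.

We scale $u^\circ$ so that the closed unit ball around $Du^\circ$ lies in $\mathcal Y$. Note that (A1) forces $B\neq0$. The *linearization* of $\Sigma$ is the strict convex process
$$H(x)=\{Ax+Bu\mid Cx+Du\in\mathcal Y\}.$$

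Split the state into *levels* $x=(x_1,\dots,x_d)$, with $x_j\in\mathbb R^{n_j}$ and $n_j\geq0$. Give $x_j$ weight $j$ and $u$ weight one, and define the *dilations* $\delta_\varepsilon x=(\varepsilon x_1,\dots,\varepsilon^dx_d)$. A *cascade* is a system
$$\dot x_j=A_jx_j+P_j(x_1,\dots,x_{j-1},u),\qquad j=1,\dots,d, \tag{2.1}$$
in which $P_j$ is a polynomial, affine in $u$, whose monomials all have weight $j$. In particular $P_1=B_1u$. Solutions of (2.1) exist for all time and depend polynomially on the initial state and the input. If $(x,u)$ is a solution, so is $(\delta_\varepsilon x,\varepsilon u)$.

An input on $[0,T]$ is *regular* from a given initial state if the derivative of $u\mapsto x(T)$ at that input is onto. The cascade is *regular* if for each $T>0$ some input on $[0,T]$ is regular from the origin.

We call local coordinates *adapted* to $\Sigma$ if the Taylor series of $\dot x_j$ has no monomial of weight less than $j$, and the monomials of weight $j$ form a regular cascade. The next lemma is a version of graded approximation [2, 9].

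**Lemma 2.2.** *Under (A1), adapted coordinates exist. Moreover, a cascade that satisfies (A1) is regular.*

**Proof.** For a cascade, let $R$ be the set reached from the origin with piecewise constant inputs, and let $\mathcal I$ be the ideal of polynomials vanishing on $R$. The set $R$ is forward invariant and invariant under dilations. Hence $\mathcal I$ is spanned by weighted homogeneous polynomials and is closed under differentiation along the vector fields of the cascade. We prove two claims.

*(a) If $\nabla q(0)=0$ for all $q\in\mathcal I$, then $\mathcal I=\{0\}$.* The flow map $g$ of a piecewise constant input is a polynomial diffeomorphism with $g(R)\subseteq R$. For $q\in\mathcal I$ we thus have $q\circ g\in\mathcal I$, and so $\nabla q(g(0))=0$. Therefore $\mathcal I$ is closed under partial derivatives. As it contains no nonzero constant, it is zero.

*(b) If $\mathcal I=\{0\}$, the cascade is regular.* For a partition of $[0,T]$, the endpoint is a polynomial map of the input values. The algebraic relations among its components form a prime ideal, which decreases under refinement. Chains of prime ideals have bounded length, so one of these ideals is contained in all the others. Its elements vanish on all points of $R$ reached in time at most $T$. By analyticity in the switching times, they vanish on $R$. This ideal is therefore zero, and the Jacobian criterion for algebraic independence gives a regular input.

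If a cascade satisfies (A1), the hypothesis of (a) holds. This proves the second assertion.

For the first, we proceed in stages. At stage $k$ we have coordinates $(x_1,\dots,x_{k-1},z)$, with $z$ of weight $k$, such that:

- no component of $f$ has a monomial of lower weight than its coordinate;
- the cascade formed by $x_1,\dots,x_{k-1}$ has zero ideal.

At stage one we take $z=x$. We stop when $z$ has no components.

At stage $k$, let $\mathcal I$ be the ideal of the cascade that includes $z$. It has no nonzero element of weight less than $k$. Its elements of weight $k$ have the form $\ell(z)+q(x_1,\dots,x_{k-1})$, and each is determined by the linear function $\ell$. Let $z'$ list a basis of these elements. Complete it by linear functions $x_k$ of $z$ to coordinates $(x_1,\dots,x_k,z')$. This change commutes with the dilations.

Differentiation along the drift of the cascade preserves weights, and differentiation along a control field lowers them by one. Both preserve $\mathcal I$. Hence for $\Sigma$ we have $\dot z'=M'z'$ plus terms of weight greater than $k$, with a matrix $M'$. We may therefore give $z'$ weight $k+1$.

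Since $z'=0$ on $R$, the ideal of the new cascade in $x_1,\dots,x_k$ is contained in $\mathcal I$. A homogeneous element of it with nonzero gradient at the origin would have weight at most $k$. It would thus be a combination of the components of $z'$, which is impossible. By (a), this ideal is zero, and we have reached stage $k+1$.

At stage $k$, differentiation along any $f_i$ lowers weights by at most one. So all Lie brackets of length less than $k$ have zero $z$-component at the origin. By (A1) the construction stops, and (b) finishes the proof. ∎

From now on we use adapted coordinates. Then $A$ is block upper triangular with diagonal blocks $A_j$, and $B_1$ is the only nonzero block of $B$. The pair $(A_1,B_1)$ is controllable, so the eigenvalues of $A_2,\dots,A_d$ are the uncontrollable eigenvalues of $(A,B)$.

Let $C_1$ be the first block column of $C$. The *principal part* $\widehat\Sigma$ is the cascade (2.1), written $\dot x=\hat f(x,u)$, with the constraint $C_1x_1+Du\in\mathcal Y$. Its first $j$ levels form a system $\widehat\Sigma_j$ of the same kind. We denote the convex process of $\widehat\Sigma_1$ by $H_1$. Taylor's formula gives, uniformly on bounded sets,
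$$\delta_{1/\varepsilon}f(\delta_\varepsilon x,\varepsilon u)=\hat f(x,u)+O(\varepsilon),\qquad \varepsilon^{-1}h(\delta_\varepsilon x,\varepsilon u)=C_1x_1+Du+O(\varepsilon). \tag{2.2}$$

With $N=d!$, define the *gauge* and its unit sphere by
$$\|x\|=\Big(\sum_j|x_j|^{2N/j}\Big)^{1/(2N)},\qquad S=\{x\mid\|x\|=1\}.$$
Near the origin, the gauge does not depend on the adapted coordinates, up to constant factors. Indeed, a level $j$ coordinate of one adapted chart is $O(\varepsilon^j)$ along the response to $\varepsilon u$ from the origin. Its expansion in another adapted chart has no terms of weight less than $j$, since their lowest part would vanish on the reachable set of a regular cascade.

We call $\Sigma$ *exponentially stabilizable with rate* $\omega<0$ if there is a constant $c$ such that every small initial state has a feasible trajectory with
$$\|x(t)\|+|u(t)|\leq c\,e^{\omega(t-t_0)}\|x(t_0)\|,\qquad t\geq t_0. \tag{2.3}$$
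This implies $|x(t)|\leq c'e^{\omega(t-t_0)}|x(t_0)|^{1/d}$.

The rate is achieved *by periodic feedback* if there is a continuous $k(t,x)$, periodic in $t$ and with $k(t,0)=0$, such that every solution with $u=k(t,x)$ and small $x(t_0)$ is feasible and satisfies (2.3), uniformly in $t_0$.

We call $\widehat\Sigma$ *stabilizable* if every state has a feasible trajectory with $x(t)\to0$.

A trajectory of $\widehat\Sigma$ on $[0,T]$ is *strictly feasible* if a ball of fixed radius around $C_1x_1+Du$ stays in $\mathcal Y$. It is *robust* if in addition its input is regular. Both properties persist under small changes of the initial state and of the input in $L^\infty$.

**Lemma 2.3.** *The following hold for $\widehat\Sigma$ on any interval $[0,T]$.*

1. *Every initial state has a feasible trajectory.*
2. *A trajectory that violates the constraint by a distance at most $\eta>0$ becomes strictly feasible after an $O(\eta)$ change of its input.*
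3. *From every initial state, the regular inputs are dense in $L^\infty$.*
4. *If a robust trajectory joins $a$ to $b$, then nearby robust trajectories join every point near $a$ to every point near $b$.*

**Proof.** (1) Use $u=|C_1x_1|u^\circ$.

(2) Add $4\eta e^{\gamma t}u^\circ$ to the input. For a large fixed $\gamma$, this adds $4\eta e^{\gamma t}(Du^\circ+v(t))$ to $C_1x_1+Du$, where $|v(t)|\leq\frac12$. The ball of radius $2\eta$ around the added vector lies in $\mathcal Y$.

(3) An input that is regular from the origin is regular from nearby states. By dilation, every state has a regular input $u^*$. Along the line from any input to $u^*$, some Jacobian determinant is a nonzero polynomial.

(4) Apply the implicit function theorem. ∎

## 3. Main results

We first define the eigenvectors that enter the test.

**Definition 3.1.** A *one-sided eigenvector of level one* is an eigenvector of $H_1^-$. For $j\geq2$, a real eigenvector $p$ of $A_j^\top$ with eigenvalue $\lambda$ is *one-sided of level $j$* if
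$$\int_0^\infty e^{-\lambda t}\langle p,P_j(y(t),u(t))\rangle\,dt\leq0 \tag{3.1}$$
for every feasible trajectory $(y,u)$ of $\widehat\Sigma_{j-1}$ such that $y(0)=0$ and $e^{-\lambda t/j}(\|y(t)\|+|u(t)|)$ decays exponentially. We put
$$\omega^*=\max\{\lambda/j\mid\lambda\text{ is the eigenvalue of a one-sided eigenvector of level }j\},$$
with $\max\varnothing=-\infty$.

We begin with the principal part, for which convergence implies exponential convergence.

**Lemma 3.2.** *If $\widehat\Sigma_j$ is stabilizable, then there are $c$ and $\omega<0$ such that each of its states has a feasible trajectory satisfying (2.3).*

**Proof.** By Lemma 2.3, each state of gauge one has a strictly feasible trajectory with $\|x(T)\|<\frac12$ for some $T\geq1$. The same input works for nearby states, so finitely many inputs serve the whole unit sphere. Dilate these inputs and concatenate them. ∎

For closed $H_1$, the first level is covered by [17, Thm. 8.10]. We include a proof, since $H_1$ need not be closed.

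**Lemma 3.3.** *If $H_1^-$ has no nonnegative eigenvalue, then $\widehat\Sigma_1$ is stabilizable.*

**Proof.** Choose $\rho<0$ greater than all eigenvalues of $H_1^-$, and let $G=H_1-\rho I$. Then $G^-$ has no nonnegative eigenvalue. In particular, $G$ is onto.

Consider the convex cone $\mathcal N=\bigcup_kG^{-k}(0)$. Since $G$ is onto and (A2) holds, every vector equals $(A_1-\rho I)x+B_1u$ for some pair with $C_1x+Du\in\operatorname{int}\mathcal Y$. So there is a chain of $n_1$ such steps that ends at zero. By controllability, all nearby starting points have such a chain too. Hence $\mathcal N$ has interior points, and the cone
$$\mathcal K=\{q\mid\langle q,x\rangle\geq0\text{ for all }x\in\mathcal N\}$$
is pointed.

For $q\in\mathcal K$, the convex cone
$$\{(y-z,\langle q,x\rangle+r)\mid y\in G(x),\ z\in\mathcal N,\ r\geq0\}$$
does not contain $(0,-1)$. It therefore lies in a half-space $\{(v,t)\mid\langle p,v\rangle\leq\alpha t\}$ with $\alpha\geq0$. As $G$ is onto, $\alpha\neq0$, and we take $\alpha=1$. Then $p\in\mathcal K$ and $q\in G^-(p)$.

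If $\mathcal K\neq\{0\}$, Proposition 2.1 thus applies to $(G^-)^{-1}$. It gives $q\neq0$ and $\nu\geq0$ with $q\in G^-(\nu q)$. Since $G$ is strict, $\nu>0$. So $1/\nu$ is an eigenvalue of $G^-$, a contradiction. Hence $\mathcal N=\mathbb R^{n_1}$.

Every $z_0$ therefore starts a chain $z_{i+1}=(A_1-\rho I)z_i+B_1v_i$ with $C_1z_i+Dv_i\in\mathcal Y$ and $z_k=0$. The function $e^{\rho t}\sum_{i<k}\frac{t^i}{i!}(z_i,v_i)$ is a feasible trajectory that tends to zero. ∎

At higher levels the reachable sets need not be convex. However, the displacements that can be prepared arbitrarily far in the past do form a convex cone. We show that this cone is the whole space unless there is a one-sided eigenvector.

**Theorem 3.4.** *The principal part $\widehat\Sigma$ is stabilizable if and only if $\omega^*<0$.*

**Proof.** Suppose that $\widehat\Sigma$ is stabilizable and that $p$ is one-sided of level $j$, with $\lambda\geq0$. By Lemma 3.2, there is an exponentially decaying feasible trajectory from the state with $x_j=-p$ and all other levels zero. If $j=1$, then $\frac d{dt}\langle p,x_1\rangle\leq\lambda\langle p,x_1\rangle$, so $\langle p,x_1\rangle\leq-|p|^2$ forever. If $j\geq2$, the integrand in (3.1) is the derivative of $e^{-\lambda t}\langle p,x_j\rangle$, so the integral equals $|p|^2$. Both are contradictions.

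Now let $\omega^*<0$. In view of Lemma 3.3, we assume that $\widehat\Sigma_{j-1}$ is stabilizable and prove the same for $\widehat\Sigma_j$, where $j\geq2$.

Let $E$ be the spectral subspace of $A_j$ for the closed right half-plane, and let $z$ be the spectral projection of $x_j$ onto $E$. With $y=(x_1,\dots,x_{j-1})$, we have
$$\dot z=Mz+Q(y,u).$$
The constraint does not involve $z$. The rest of $x_j$ tends to zero whenever $(y,u)$ does, so we discard it.

Let $\mathcal R$ be the set of states $(y,z)$ reached from the origin by feasible trajectories. By Lemma 2.3(2), feasible trajectories cannot leave $\operatorname{cl}\mathcal R$. Let $\mathcal D$ be the set of states with a feasible trajectory along which $y$, $z$ and $u$ decay exponentially. Both sets are invariant under dilations. It therefore suffices to show that $0\in\operatorname{int}\mathcal D$.

*Step 1: excursions.* An *excursion* is an exponentially decaying feasible trajectory $(y,u)$ of $\widehat\Sigma_{j-1}$ with $y(0)=0$. It determines the vector
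$$a=\int_0^\infty e^{-Mt}Q(y,u)\,dt,$$
which exists because $e^{-Mt}$ grows at most polynomially. Along the excursion,
$$z(t)-e^{Mt}(z(0)+a)\to0\quad\text{exponentially}. \tag{3.2}$$
Let $\mathcal A$ be the set of these vectors. By (3.2), $(0,z)\in\mathcal D$ if and only if $-z\in\mathcal A$.

Take a robust trajectory of $\widehat\Sigma_j$ from the origin on $[0,1]$. Use Lemma 3.2 to continue its $y$-part to an excursion, with vector $a_0$. The same input on $[0,1]$ is robust from $(0,-a_0)$, and leads from there into $\mathcal D$. Lemma 2.3(4) gives
$$(0,-a_0)\in\operatorname{int}\mathcal D. \tag{3.3}$$
In particular, $\mathcal A$ spans $E$.

*Step 2: a convex cone.* Define
$$\mathcal K=\{v\in E\mid(0,e^{Mt}v)\in\operatorname{cl}\mathcal R\text{ for all }t\in\mathbb R\}.$$
This is a closed cone, invariant under $e^{Mt}$ for all real $t$. If an input steers the origin to $(y,z)$ in time $T$, then it steers $(0,e^{-MT}v)$ to $(y,z+v)$. Hence
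$$\operatorname{cl}\mathcal R+(\{0\}\times\mathcal K)\subseteq\operatorname{cl}\mathcal R. \tag{3.4}$$
It follows that $\mathcal K+\mathcal K\subseteq\mathcal K$, so $\mathcal K$ is convex. The subspace $\mathcal W=\operatorname{lin}(\mathcal K)$ is $M$-invariant, and $\mathcal K\cap\mathcal W^\perp$ is pointed.

*Step 3: $\mathcal W=E$.* Suppose not, and let $\pi$ be the orthogonal projection of $E$ onto $\mathcal W^\perp$. Let $\lambda\geq0$ be the largest real part of an eigenvalue of $M$ on $E/\mathcal W$. The Jordan form gives an integer $\nu\geq0$ with
$$t^{-\nu}e^{-\lambda t}\pi e^{Mt}=N(t)+o(1)\qquad(t\to\infty).$$
Here $N(t)=\sum_\beta e^{i\beta t}N_\beta$ is a finite sum with real frequencies. It is real and not identically zero.

Choose $t_l\to\infty$ such that $e^{i\beta t_l}\to1$ for each of these frequencies. Taking limits along $t_l+s$, and using $\pi e^{Mt}\pi=\pi e^{Mt}$, we get
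$$\pi e^{Mt}N(s)=N(s)e^{Mt}=e^{\lambda t}N(s+t)\qquad(s,t\in\mathbb R). \tag{3.5}$$

Follow an excursion with vector $a$ from $z(0)=0$. By (3.4), the point $(y(t),\pi z(t))$ lies in $\operatorname{cl}\mathcal R$. Dilate it by the factor $(t^{-\nu}e^{-\lambda t})^{1/j}$, which is at most one for $t\geq1$, and let $t=t_l+s\to\infty$. By (3.2),
$$(0,N(s)a)\in\operatorname{cl}\mathcal R\qquad\text{for all }s\in\mathbb R.$$
Together with (3.4) and (3.5), this shows that $N(s)a\in\mathcal K\cap\mathcal W^\perp$.

As this cone is closed and pointed, there is a $q$ with $\langle q,v\rangle<0$ for all its nonzero elements $v$. For each $a\in\mathcal A$, the trigonometric sum $s\mapsto\langle q,N(s)a\rangle$ is nonpositive. For some $a$ it is not identically zero, because $\mathcal A$ spans $E$. Let $N_0$ be the mean value of $N$. Then $\langle q,N_0a\rangle$ is nonpositive for all $a\in\mathcal A$ and negative for some.

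Define $p\neq0$ by $\langle p,x_j\rangle=\langle q,N_0z\rangle$. Averaging (3.5) gives $N_0M=\lambda N_0$, so $A_j^\top p=\lambda p$. For an excursion, the integral in (3.1) equals $\langle q,N_0a\rangle\leq0$.

Now take any trajectory allowed in Definition 3.1. Cut it at time $T$ and continue it to an excursion by Lemma 3.2. The new tail contributes $O(e^{-\lambda T}\|y(T)\|^j)$ to the integral, and this tends to zero as $T\to\infty$. So (3.1) holds for this trajectory as well. Thus $p$ is one-sided with $\lambda\geq0$, which contradicts $\omega^*<0$.

*Step 4: conclusion.* By Step 3, $(0,-a_0)\in\operatorname{cl}\mathcal R$. By (3.3) and Lemma 2.3(2), a strictly feasible trajectory leads from the origin into $\operatorname{int}\mathcal D$. The same input works for nearby initial states. Hence $0\in\operatorname{int}\mathcal D$. ∎

We turn to feedback. For $x\neq0$, put $\theta=\delta_{1/\|x\|}x\in S$ and $w=u/\|x\|$. In these variables the cascade reads
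$$\dot\theta=\Gamma(\theta,w),\qquad\tfrac d{dt}\|x\|=\gamma(\theta,w)\|x\|,$$
where $\Gamma$ and $\gamma$ are smooth and affine in $w$.

A feedback $w=\kappa(t,\theta)$ on $[0,T]$ is *admissible* if it is bounded, measurable in $t$, uniformly Lipschitz in $\theta$, and satisfies $C_1\theta_1+D\kappa\in\mathcal Y$. An example is the constant $\kappa_0=|C_1|u^\circ$. We call the resulting time $T$ map $\Phi$, with $\Phi(0)=0$, an *admissible map*. Such maps are continuous and commute with dilations, and their compositions are admissible.

**Lemma 3.5.** *Let $\widehat\Sigma$ be stabilizable and $n\geq2$. Every $q\in S$ has a neighborhood $V$ in $S$ such that, for each $\eta>0$, some admissible map satisfies $\|\Phi\|\leq\eta$ on $V$.*

**Proof.** *Step 1: avoiding the origin.* Any feasible trajectory on $[0,T]$ with $x(0)\neq0$ can be approximated by robust trajectories from $x(0)$ that avoid the origin. To see this, use Lemma 2.3 to make it strictly feasible, and regular on a short interval $[0,\tau]$ on which it does not vanish. We can then move $x(\tau)$ freely within an open set. With the later input fixed, the values of $x(\tau)$ that lead to the origin lie on a Lipschitz curve. Since $n\geq2$, this curve has no interior.

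*Step 2: a common target.* Choose a robust trajectory from the origin to a point $b\neq0$. There is an $r>0$ such that every state with $\|x\|\leq r$ can be steered to $b$. By stabilizability and Step 1, a robust trajectory that avoids the origin leads from $b$ to a point $a$ with $0<\|a\|<r/2$.

Now combine Step 1 with Lemma 2.3(4). Every state with $0<\|x\|\leq r$ is joined to $a$ by a robust trajectory that avoids the origin. This applies in particular to $\delta_2a$ and to $\delta_rq$.

*Step 3: tracking.* Let $(\bar\theta,\bar w)$ describe one of these trajectories on $[0,T]$. For a bounded matrix function $F$, consider
$$\kappa=\chi\cdot\big(\bar w+F(\theta-\bar\theta)\big)+(1-\chi)\kappa_0 .$$
Here $\chi$ is a smooth cutoff function of $\theta-\bar\theta(t)$, equal to one near zero. If its support is small, then $\kappa$ is admissible, by strict feasibility and convexity of $\mathcal Y$. The given trajectory solves the closed loop.

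The input is regular and $x\mapsto\theta$ is a submersion. Hence the linearization of the $\theta$-equation is controllable on $[0,T]$. In a frame transported by the linearized flow it reads $\dot\xi=G(t)v$, and $W(t)=\int_t^TGG^\top$ satisfies $W(0)>0$. The feedback $v=-G^\top(W+\varepsilon I)^{-1}\xi$ gives
$$\xi(T)=\varepsilon(W(0)+\varepsilon I)^{-1}\xi(0).$$
So we can choose $F$ such that the map induced on $S$ has an arbitrarily small derivative at $\bar\theta(0)$.

For the trajectory from $\delta_2a$ to $a$, we obtain an admissible map $\Phi_1$. Its induced map has the attracting fixed point $\theta_a=\delta_{1/\|a\|}a$, and $\|\Phi_1(\theta_a)\|=\frac12$. Hence the induced map sends a small neighborhood $V_a$ of $\theta_a$ into itself, and $\|\Phi_1\|\leq\frac23$ on $V_a$.

The trajectory from $\delta_rq$ to $a$ gives an admissible map $\Phi_0$ whose induced map sends a neighborhood $V$ of $q$ into $V_a$. Then $\Phi_1^l\circ\Phi_0\to0$ uniformly on $V$ as $l\to\infty$. ∎

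It remains to pass from one sector to the whole space. We do this by a short push that brings every state either into the sector or close to the origin.

**Lemma 3.6.** *If $\widehat\Sigma$ is stabilizable, then some admissible map satisfies $\|\Phi\|<\frac12$ on $S$.*

**Proof.** If $n=1$, each of the two points of $S$ has a feasible velocity pointing to the origin. Use the corresponding values of $w$ for a long enough time.

Let $n\geq2$. Choose $\bar u$ near $u^\circ$ with $D\bar u\in\mathcal Y$ and $b=B_1\bar u\neq0$. The vector field $g=\hat f(\cdot,\bar u)-\hat f(\cdot,0)$ has a complete flow $\varphi_s$, and $\delta_\varepsilon\varphi_s=\varphi_{\varepsilon s}\delta_\varepsilon$. Put
$$\ell(x)=\langle b,x_1\rangle/|b|^2,\qquad\psi(x)=\varphi_{-\ell(x)}(x).$$
Then $(\ell,\psi)$ is a diffeomorphism onto $\mathbb R\times\ker\ell$ that respects the dilations. In these coordinates $g=\partial/\partial\ell$.

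Let $q\in S$ be the point with $\ell>0$ and $\psi=0$, and take $V$ from Lemma 3.5. For large $L$, the set $Z=\{\ell\geq L\|\psi\|\}$ satisfies $Z\cap S\subseteq V$.

Let $\mu(\theta)$ be the distance from $\theta$ to $Z\cap S$, and let $\Psi_\tau$ be the flow of $\|x\|\mu(\theta)g(x)$. This flow preserves $\psi$, and $\ell$ increases along it to the limit $\max\{\ell,L\|\psi\|\}$. By Dini's theorem, $\Psi_\tau$ converges uniformly on $S$, as $\tau\to\infty$, to a continuous map $\Psi_\infty$ with values in $Z$.

By Lemma 3.5 and homogeneity, some admissible map $\Phi'$ satisfies $\|\Phi'\|\leq\frac14$ on the compact set $\Psi_\infty(S)$. Fix $\tau$ so large that $\|\Phi'\circ\Psi_\tau\|\leq\frac13$ on $S$.

For $K>0$, the feedback $\kappa_0+K\mu(\theta)\bar u$ on $[0,\tau/K]$ is admissible. Since the system is affine in the input, its map converges to $\Psi_\tau$ uniformly on $S$ as $K\to\infty$. For large $K$, its composition with $\Phi'$ is the required map. ∎

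We can now prove the test for the original system.

**Theorem 3.7.** *Let $\Sigma$ be a smooth control-affine system that satisfies (A1) and (A2). The following are equivalent:*

1. *$\Sigma$ is exponentially stabilizable in the sense of (2.3).*
2. *$\Sigma$ is exponentially stabilizable by periodic feedback.*
3. *The principal part $\widehat\Sigma$ is stabilizable.*
4. *No one-sided eigenvector has a nonnegative eigenvalue.*

*In this case every rate $\omega\in(\omega^*,0)$ is achieved by periodic feedback, and no rate $\omega<\omega^*$ is achieved, even in open loop.*

**Proof.** Statements (3) and (4) are equivalent by Theorem 3.4, and (2) implies (1).

For $\omega\in\mathbb R$, let $\widehat\Sigma^\omega$ be the system obtained by replacing each $A_j$ with $A_j-j\omega I$. The substitution
$$(x,u)\mapsto(\delta_{e^{-\omega t}}x,\;e^{-\omega t}u) \tag{3.6}$$
maps the feasible trajectories of $\widehat\Sigma$ onto those of $\widehat\Sigma^\omega$. It preserves regularity and the one-sided eigenvectors, and it lowers each ratio $\lambda/j$ by $\omega$. By Theorem 3.4,
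$$\widehat\Sigma^\omega\text{ is stabilizable}\iff\omega>\omega^*. \tag{3.7}$$

Suppose that (1) holds with rate $\omega$, and let $\omega'>\omega$. Choose $T$ with $ce^{\omega T}<\frac12e^{\omega'T}$. For $x_0\in S$, take a trajectory of $\Sigma$ from $\delta_\varepsilon x_0$ that satisfies (2.3), and dilate it by $1/\varepsilon$. The result is bounded by $c$. By (2.2), it satisfies the equation and the constraint of $\widehat\Sigma$ up to $O(\varepsilon)$.

For small $\varepsilon$, Gronwall's inequality and Lemma 2.3(2) give a feasible trajectory of $\widehat\Sigma$ from $x_0$ that is bounded by $c+1$ and has $\|x(T)\|\leq\frac12e^{\omega'T}$. Applying (3.6) with $\omega'$ and iterating, we see that $\widehat\Sigma^{\omega'}$ is stabilizable. By (3.7), $\omega^*<\omega'$. Hence $\omega^*\leq\omega<0$. This proves (4) and the lower bound on the rate.

Conversely, let $\omega^*<\omega<0$. By (3.7), Lemma 3.6 applies to $\widehat\Sigma^\omega$ and gives a feedback $\kappa$ on some interval $[0,T]$. Extend it periodically and put
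$$k(t,x)=\|x\|\Big(\frac1\alpha\int_t^{t+\alpha}\kappa(s,\theta)\,ds+\alpha u^\circ\Big),\qquad k(t,0)=0.$$
This function is continuous, $T$-periodic, and locally Lipschitz away from $x=0$. As $\alpha\to0$, the expression in parentheses tends to $\kappa$ in $L^1(0,T;C(S))$. For small $\alpha>0$, the time $T$ map therefore still has gauge less than $\frac12$ on $S$.

Since $k$ is homogeneous, (3.6) respects the closed loops. So the closed loop of $\widehat\Sigma$ satisfies $\|x(T)\|\leq\frac12e^{\omega T}\|x(0)\|$.

Now apply $k$ to $\Sigma$. On $S$, the ball of radius $\alpha$ around $C_1x_1+Dk$ lies in $\mathcal Y$. Using (2.2) with $\varepsilon=\|x\|$, we find that near the origin the constraint holds and $|\frac d{dt}\|x\||\leq c_1\|x\|$ for a constant $c_1$. Using (2.2) with $\varepsilon=\|x(0)\|$, together with Gronwall's inequality, we get $\|x(T)\|\leq e^{\omega T}\|x(0)\|$ for small $x(0)$. These two estimates and periodicity give (2.3). ∎

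The feedback depends only on the principal part, so it tolerates arbitrary changes in the terms of higher weight. Its dependence on time cannot be removed in general: the nonholonomic integrator satisfies (3) but has no continuous time-invariant stabilizer (see [4, 16]).

If (4) fails, terms of higher weight may still produce convergence without (2.3). For instance, the system $\dot a=u$, $\dot b=a$, $\dot c=b^2+a^3$ has $\omega^*=0$ and is small-time locally controllable [18].

**Example 3.8.** Let $x,y\in\mathbb R$ and $z\in\mathbb C$. For a real parameter $\alpha$, consider
$$\dot x=u,\qquad\dot y=-y+x^2,\qquad\dot z=(1+i)z+y^2,\qquad u+\alpha x\geq0.$$
This is a cascade with weights $1,2,4$ that satisfies (A1) and (A2). It is not locally controllable, since $\{y\geq0\}$ is invariant. Its linearization has the unstable uncontrollable eigenvalues $1\pm i$.

The one-sided eigenvectors have eigenvalue $-\alpha$ at level one and $-1$ at level two. Level four has no real eigenvalue. Thus $\omega^*=\max\{-\alpha,-\frac12\}$. The system is exponentially stabilizable by periodic feedback exactly when $\alpha>0$.

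## 4. Verifying the eigenvector condition

We first determine when the linearization alone guarantees the conclusions of Theorem 3.7.

**Theorem 4.1.** *Let $A,B,C,D,\mathcal Y$ satisfy (A2) and $B\neq0$. Consider all systems $\Sigma$ that have these data and satisfy (A1). The following are equivalent:*

1. *$H^-$ has no nonnegative eigenvalue.*
2. *Each of these systems is exponentially stabilizable by periodic feedback.*
3. *For each of these systems and each neighborhood $U$ of the origin, every small initial state has a feasible trajectory that stays in $U$ and tends to zero.*

*In the unconstrained case, (1) is the rank condition (1.1).*

**Proof.** Assume (1) and let $\lambda\geq0$. Then $H-\lambda I$ is onto. In adapted coordinates, let $\bar A$ be the block of $A$ belonging to levels $2,\dots,d$. The matrix $\bar A-\lambda I$ is onto, hence invertible. So $\lambda$ is not an eigenvalue of $A_2,\dots,A_d$.

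Moreover, $(y_1,0)\in(H-\lambda I)(x)$ forces $x=(x_1,0)$. Hence $H_1-\lambda I$ is onto, and $\lambda$ is not an eigenvalue of $H_1^-$. Theorem 3.7 now gives (2), which implies (3).

Suppose next that $\lambda p\in H^-(p)$ with $p\neq0$ and $\lambda\geq0$. Let $b$ be a nonzero column of $B$, and let $e_1,\dots,e_n$ be the standard basis. Consider
$$\dot x=Ax+Bu-|x|^2p+\sum_{i=1}^n\langle b,x\rangle^{i+2}e_i,\qquad Cx+Du\in\mathcal Y.$$
Bracketing the drift $i+2$ times with $b$ gives a nonzero multiple of $e_i$ at the origin, so (A1) holds. Near the origin, feasible trajectories satisfy $\frac d{dt}\langle p,x\rangle\leq\lambda\langle p,x\rangle$. Hence (3) fails for initial states with $\langle p,x\rangle<0$. ∎

Without constraints, only real uncontrollable eigenvalues remain to be examined. For an eigenvector $p$ of $A_2^\top$, let $Q_p$ be the Hermitian extension of the quadratic form $\langle p,P_2(x_1,u)\rangle$ to complex vectors.

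**Proposition 4.2.** *Let $\Sigma$ be unconstrained and satisfy (A1).*

1. *Condition (4) of Theorem 3.7 holds if it holds at all even levels.*
2. *A real eigenvector $p$ of $A_2^\top$ with eigenvalue $\lambda$ is one-sided if and only if*
$$Q_p(\xi,v)\leq0\quad\text{whenever}\quad s\xi=A_1\xi+B_1v\ \text{ and }\ \operatorname{Re}s=\lambda/2. \tag{4.1}$$

**Proof.** (1) Let $j$ be the lowest level that has a one-sided eigenvector $p$ with $\lambda\geq0$. Since $(A_1,B_1)$ is controllable, $j\geq2$. By Theorem 3.4, $\widehat\Sigma_{j-1}$ is stabilizable. By Step 1 of its proof, $\mathcal A$ spans $E$. So the integral in (3.1) is nonzero for some excursion. Replacing $(y,u)$ by $(\delta_{-1}y,-u)$ multiplies this integral by $(-1)^j$. Hence $j$ is even.

(2) By (3.6) we may assume that $\lambda=0$. The Fourier transform of an exponentially decaying trajectory from the origin satisfies the equation in (4.1). So (4.1) implies (3.1) by Parseval's identity.

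Conversely, suppose that $Q_p(\xi,v)>0$ for some $s=i\beta$. Steer the complexified system from zero to $\xi$ in unit time, follow $e^{i\beta t}(\xi,v)$ for time $T$, and return to zero in unit time. The integral of $Q_p$ is $TQ_p(\xi,v)+O(1)$, which is positive for large $T$. It is the sum of the integrals for the real and imaginary parts, so one of these violates (3.1). ∎

For unconstrained systems in which none of $A_4,A_6,\dots$ has a nonnegative real eigenvalue, the necessary and sufficient test therefore reduces to (4.1). This includes all unconstrained systems with $d\leq3$.

**Example 4.3.** Consider the unconstrained system
$$\dot a=b,\qquad\dot b=u,\qquad\dot y=\lambda y+b^2-a^2.$$
It satisfies (A1), with $(a,b)$ at level one and $y$ at level two. On the vector $\xi=(1,s)$, the form $Q_p$ equals $p(|s|^2-1)$. By (4.1), a one-sided eigenvector exists exactly when $|\lambda|\geq2$.

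Thus the system is exponentially stabilizable by periodic feedback if and only if $\lambda<2$. Every negative rate is achievable when $|\lambda|<2$, and the infimum of the rates is $\lambda/2$ when $\lambda\leq-2$.
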